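# The Consistency Weight of FlowMap-OPD: A Sharp Threshold for Local Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowMap-OPD trains a few-step flow map with a velocity loss and a consistency penalty of weight $\lambda$. Its error bounds permit any positive weight, yet its experiments favor $0.01$ or less and diverge at $10$. We study how far the weight can be raised. We linearize the expected stop-gradient update at a student that reproduces a smooth teacher, with queries at the interior times of random grids. Given the velocity features, this point is stable for every extension of those features to long jumps if $0<\lambda<2/\Omega^2$, and unstable for some extension if $\lambda>2/\Omega^2$. Here $\Omega$ is an explicit temporal bandwidth.

The instability also arises without adversarial features. When frozen, whitened features are modulated by a sum of two trainable sine embeddings with $N$ frequencies, it begins at $\lambda=\Theta(N^{-2})$. For a class of infinite-width networks, with the penalty restricted to nonzero destination times, every fixed $\lambda>0$ is unstable once the embedding frequency is high enough.

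Small weights have a cost. For affine teachers and misspecified students with state-independent errors and bandwidth at most $\omega$, the best weight schedule loses a worst-case factor $\Theta(\omega)$ in map error. Detaching the student's velocity in the penalty removes the bandwidth from both the stability condition and this error bound.

## 1 Introduction

Li, Wan and Zhu [1] distill a teacher into a flow map by controlling two errors: the mismatch between the two velocities, and the inconsistency between the student's map and its own velocity. They bound the map error by these two errors, and they present the free relative weight $\lambda$ (their $\lambda_c$) as an advantage of the method.

In practice little of this freedom is usable. Their ImageNet FID is 18.23 at $\lambda=0.01$, 43.07 at $\lambda=1$, and 392.78 at $\lambda=10$. Their text-to-image models use $0.001$. They attribute the sensitivity to a trade-off between the two errors, and they list the tuning of $\lambda$ as a limitation.

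A student that can represent the teacher faces no trade-off, since it can make both errors zero. This raises two questions: *is every weight then safe, and if not, is anything lost by keeping the weight small?*

Not every weight is safe. The update stops gradients through a time derivative but differentiates both the average and the instantaneous velocity. The resulting vector field is not a gradient, and it can repel the point where both errors vanish. How large $\lambda$ may be depends on how quickly the velocity features vary in time. A smaller learning rate does not raise this limit.

Nor is a small weight free. If the student is slightly misspecified, the same temporal bandwidth can multiply its error, whatever schedule of weights is used.

Under the regularity and query assumptions of Section 2, we prove the following.

- **An exact threshold** (Section 3). For given velocity features, the worst-case stability threshold is $2/\Omega^2$.
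- **Instability of summed time embeddings** (Section 4). Sine embeddings on frozen, whitened features attain this order. For a class of wide networks with embedding frequency $\omega$ and nonzero destination times, bounded weights above $C(\log\omega)^3/\omega$ are unstable when $\omega$ is large.
- **The cost of a small weight** (Section 5). On problems whose residuals do not depend on the state, we give matching bounds on the error under the best weight schedule. One more stop-gradient makes the error bound independent of the bandwidth.

## 2 Background

**Flow maps and consistency.** Time runs from $x_1\sim\mathcal N(0,I_d)$ at $t=1$ to data at $t=0$. For $r\le t$ put $h=t-r$. The student's map, velocity and source residual are

$$\psi^\theta_{t\to r}(x)=x-h\,u^\theta(x,t,r),\qquad v^\theta(x,t)=u^\theta(x,t,t),$$

$$c^\theta=u^\theta+h\big(\partial_tu^\theta+(J_xu^\theta)v^\theta\big)-v^\theta .$$

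The teacher velocity $v^T$ has the exact flow $\psi^T=x-hu^T$ and marginals $p_t$. We assume that $u^T$ is $C^1$ up to $r=t$ and that $U=J_xu^T$ satisfies $\|U\|\le M$. Write $D=\partial_t+v^T\cdot\nabla_x$ for the derivative along teacher trajectories at fixed $r$.

**The update.** Algorithm 1 of [1] stops gradients through the parenthesis in $c^\theta$. Up to a factor of two, its expected update direction is

$$\Gamma(\theta)=\mathbb E\Big[(\nabla_\theta v^\theta)^{\!\top}(v^\theta-v^T)+\lambda\,(\nabla_\theta u^\theta-\nabla_\theta v^\theta)^{\!\top}c^\theta\Big].\tag{1}$$

States come from the student's own rollout. The training flow is $d\theta/d\tau=-\Gamma(\theta)$.

**Queries.** We use the random grids of [1], with the uniform weighting of interior times described in its appendix. A grid has $K\ge2$ independent uniform interior times, and $t$ is one of them, chosen uniformly. With equal probabilities, $r$ is the next grid time or is uniform on $(0,t)$. Hence $t$ is uniform, and $(t,r)$ has the following density with respect to $dt\,(dr+\delta_0)$:

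$$m(t,r)=\frac1{2t}+\frac{K-1}2(1-h)^{K-2}\quad(0<r<t),\qquad m(t,0)=\frac{(1-t)^{K-1}}2 .$$

Set $\kappa=1-h\,\partial_t\log m\ge1$. Unless stated otherwise, inner products and norms of functions are those of $L^2$ under this law, with $x\sim p_t$.

**Local stability.** A *field* is a bounded $C^1$ function $f(x,t,r)\in\mathbb R^d$ with bounded first derivatives. We split it as $f=g+w$, where $g(x,t)=f(x,t,t)$ is its *diagonal*.

A student is *realizable* if $u^0=u^T$ and $\theta\mapsto u^\theta-u^T$ is a $C^1$ map into the space of fields. We assume that its tangent fields $f_i=\partial_{\theta_i}u^\theta|_{\theta=0}$ are linearly independent. Appendix A shows that $\Gamma(\theta)=A\theta+o(|\theta|)$, where $A_{ij}=a(f_i,f_j)$ and

$$a(\tilde f,f)=\langle\tilde g,g\rangle+\lambda\langle\tilde w,Lf\rangle,\qquad Lf=D(hf)-(I-hU)g.\tag{2}$$

We call the student *stable* if all eigenvalues of $A$ have positive real part, and *unstable* if some eigenvalue $z$ has negative real part. In the second case $|1-\eta z|>1$ for every step size $\eta>0$.

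## 3 An Exact Threshold for the Consistency Weight

Let $\mathcal V\ne\{0\}$ be the finite-dimensional span of the diagonals of the tangent fields. It consists of the first-order changes that training can make to the velocity. Define its *bandwidth* $\Omega$ by

$$Hg=h\,(Dg+Ug),\qquad \Omega^2=\max_{g\in\mathcal V,\ \|g\|=1}\ \mathbb E\big[|Hg|^2/\kappa\big].$$

The bandwidth does not depend on how the student is parameterized for $r<t$.

**Theorem 1 (Exact threshold).** *Fix a teacher and a space $\mathcal V$ as above, and let $\lambda>0$.*

1. *If $\lambda\Omega^2<2$, every realizable student with velocity tangent space $\mathcal V$ is stable.*
2. *If $\lambda\Omega^2>2$, some such student, linear in $\dim\mathcal V$ parameters, is unstable.*

*Both statements remain true when $A$ is replaced by $\Pi A$ for a symmetric positive definite preconditioner $\Pi$. In part 2, one student works for all $\Pi$.*

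The proof is in Appendix A. It rests on the identity $Lf=D(hw)+Hg$. The first term damps the long-range error $w$. The second lets a small but rapidly varying velocity error drive $w$, and only the velocity loss opposes this.

## 4 Instability of Summed Time Embeddings

The student in Theorem 1(2) is built to fail. We now show the same failure for a common design, in which embeddings of $t$ and $r$ are added. For example, [1] gives SD3.5 its second time input through $0.75\,\mathrm{emb}(t)+0.25\,\mathrm{emb}_r(r)$.

Here it is not enough to find a direction with $a(f,f)<0$, because a nonsymmetric matrix can have such a direction and still be stable. The proofs use traces of matrix powers to force an eigenvalue into the left half-plane.

### 4.1 Finitely many frequencies

Let $\Phi(x,t)\in\mathbb R^{d\times n}$ be frozen features whose columns are fields. Assume they are whitened, so that $\mathbb E_{x\sim p_t}\Phi^\top\Phi=I_n$ for every $t$. With $\varphi_j(t)=\sqrt2\sin(\pi jt)$ and $\alpha,\beta>0$, consider

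$$u^\theta=u^T+\Phi(x,t)\sum_{j=1}^N\big[\alpha\,\theta_j\varphi_j(t)+\beta\,\theta'_j\varphi_j(r)\big],\qquad\theta_j,\theta_j'\in\mathbb R^n.\tag{3}$$

**Theorem 2 (Inverse-square onset).** *There are $c,C,N_0>0$, depending only on the teacher, $\Phi,\alpha,\beta$ and $K$, such that for $N\ge N_0$ the student (3) is*

$$\text{stable for }\ 0<\lambda\le cN^{-2},\qquad\text{unstable for }\ CN^{-2}\le\lambda\le cN^{1/4}.$$

The proof is in Appendix B. The two embeddings behave like a damped oscillator whose restoring force has a skew-symmetric part of size $\lambda N$. Such systems lose stability through growing oscillations.

**The divergence can be global.** If the teacher is affine and $\Phi=I_d$, the residuals do not depend on the state and $\Gamma(\theta)=A\theta$ exactly. In the unstable range, each step multiplies the component along an unstable left eigenvector by a factor of modulus at least $1+\eta|\operatorname{Re}z|$. The expected updates therefore diverge from almost every initialization, for any positive step sizes with infinite sum.

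### 4.2 Wide networks

Let $\gamma(s)=e^{-s^2/2}$, and let $\alpha,\beta>0$ satisfy $\alpha^2+\beta^2=1$. Consider the kernel

$$\sum_{j\ge0}k_j(x,x')\Big[\alpha^2\gamma\big(\omega(t-t')\big)+\beta^2\gamma\big(\omega(r-r')\big)\Big]^j.\tag{4}$$

We assume that the $k_j$ are positive semidefinite kernels with $\sum_j(1+j^2)\|k_j\|_{C^2}<\infty$, and that $k_j\neq0$ for some $j\ge1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of (4). The student is $u^T+f$ with $f\in\mathcal H^d$, and $A$ is the operator on $\mathcal H^d$ that represents (2).

An example is an infinitely wide layer of random cosine units with a trained readout [11]. Each unit adds independent Gaussian projections of $x$, of a Gaussian Fourier embedding of $t$, and of such an embedding of $r$. Its kernel is (4) with $k_j=e^{-1-|x-x'|^2/2}/j!$.

**Theorem 3 (No fixed weight suits all frequencies).** *Omit the queries with $r=0$ from the consistency penalty. Fix the teacher, $K$, the $k_j$, $\alpha$, $\beta$, and any $\bar\lambda>0$. There are $C,\omega_0$ such that the student with kernel (4) is unstable whenever*

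$$\omega\ge\omega_0\quad\text{and}\quad C(\log\omega)^3/\omega\le\lambda\le\bar\lambda.$$

The proof is in Appendix C.

## 5 The Cost of a Small Weight

We now allow misspecification. Call a problem *state-free* if $u^\theta=u^T+b+\sum_i\theta_if_i$, where the $f_i$ are linearly independent and $U$ and the fields $b,f_i$ do not depend on $x$. The teacher is then affine and (1) is exactly affine in $\theta$, so no linearization is involved.

Say that the problem has *residual at most $\varepsilon$* if some $\theta$ satisfies $\|v^\theta-v^T\|^2+\|c^\theta\|^2\le\varepsilon^2$. Write $\mathrm{err}(\theta)=\|\psi^\theta-\psi^T\|$.

**Theorem 4 (Error under the best schedule).**

1. *There is $c=c(K)>0$ with the following property. For every sufficiently large $\omega\in2\pi\mathbb N$ and every $\varepsilon>0$, there is a one-parameter state-free problem with $v^T=0$, $\Omega\le\omega$ and residual at most $\varepsilon$, on which*
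$$\mathrm{err}(\theta(\tau))\ge c\,\omega\varepsilon\qquad\text{for all }\tau\ge1 .$$
*This holds for every locally integrable schedule $\lambda(\tau)\ge0$ and every $\theta(0)\ge0$.*
2. *Let $\omega\ge1$. On every state-free problem with $\Omega\le\omega$ and residual at most $\varepsilon$, the flow with $\lambda=1/(2\omega^2)$ converges to a student with $\mathrm{err}\le(7\omega+3+3M)\varepsilon$.*

The example in part 1 extends its velocity feature to long jumps by a second-order Taylor expansion of the flow. The initialization $\theta(0)=0$ has error at most $\varepsilon$, so training creates the factor $\omega$.

**One more stop-gradient removes the bandwidth.** Suppose that the final term $v^\theta$ of $c^\theta$ is also detached, as in the slim Eulerian objective of Shen et al. [3]. The value of the loss is unchanged, and $\tilde w$ is replaced by $\tilde f$ in (2).

**Proposition 5 (Detached velocity).** *With this update and $0<\lambda<2/(1+M)^2$, every realizable student is stable, and no student in Theorem 3 is unstable. With $\lambda=1/(2(1+M)^2)$, the flow on every state-free problem with residual at most $\varepsilon$ converges to a student with $\mathrm{err}\le10(1+M)\varepsilon$.*

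Both results are proved in Appendix D.

## 6 Related Work

**Stop-gradient training of flow maps.** MeanFlow [2] introduced the stopped derivative used in (1). The closest analyses are by Shen et al. [3] and Nath et al. [4]. They prove convergence of function-space training flows for objectives in which the model appears once outside the stop-gradient. In the penalty of [1] it appears twice, with shared parameters, so their results do not cover (1). The integration by parts in Lemma A.1 is a weighted form of an argument used in this line of work.

Nath et al. also show that fixed-step descent can diverge while the training flow converges. Our instabilities occur in the flow itself. Boffi et al. [5] recommend detaching the diagonal so that the map adapts to the velocity. The remedy in Proposition 5 is thus due to [3, 5], and our results quantify what is lost without it. Lu and Song [6] observed that high-frequency time embeddings destabilize continuous-time consistency training.

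**Semi-gradient methods.** Linear temporal-difference learning can diverge off-policy [7] but converges on-policy [8]. The students above are unstable on-policy.

**Spectra of nonsymmetric systems.** Traces of powers have been used to certify flutter in undamped circulatory systems [9]. Golinskii and Serra-Capizzano [10] showed that small trace-norm perturbations of Hermitian matrices preserve their limiting spectral distribution. Lemmas B.1 and C.1 build on these two ideas.

## 7 Conclusion

The worst-case stable range of the FlowMap-OPD consistency weight is $0<\lambda<2/\Omega^2$, up to its endpoint, and summed sine embeddings attain this order. On state-free problems, no schedule of weights avoids a worst-case loss proportional to the bandwidth. Both restrictions come from differentiating the student's velocity inside the penalty.

**Limitations.** Theorems 1–3 concern the linearized expected update. They do not cover fixed grids, queries at $t=1$, or time-varying preconditioners such as Adam's. Theorem 3 omits the destination $r=0$, and we do not claim that its rate is sharp. The results agree qualitatively with the experiments of [1], but we have not tested whether this mechanism causes the divergence reported there.

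---

## Appendix A. Linearization and the Exact Threshold

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. The constants $c,C$ may change between lines and never depend on $N$, $\omega$ or $\lambda$.

**The time law.** Given $t$, the gap to the next grid time exceeds $s<t$ with probability $(1-s)^{K-1}$. This gives the formula for $m$, and

$$\rho_j(t):=\mathbb E[h^j\mid t]=\frac{t^j}{2(j+1)}+\frac j2\int_0^ts^{j-1}(1-s)^{K-1}ds.\tag{5}$$

For $r>0$ we have $m\le C/t$ and $\kappa\le2+K^2$. In particular, the density of $r$ on $(0,1)$ is at most $C\log(1/r)$. For $r=0$ the product $\kappa m$ is bounded. Hence $\mathbb E\kappa<\infty$.

**Linearization.** The teacher satisfies $u^T+hDu^T=v^T$. The residual of $u^T+f$ is therefore

$$c=Lf+h(J_xf)g.$$

Both residuals in (1) vanish identically at $\theta=0$. As $\theta\to0$, each rollout state tends to $\psi^T_{1\to t}(x_1)$ and is bounded by $C(1+|x_1|)$. Dominated convergence gives $\Gamma(\theta)=A\theta+o(|\theta|)$, with $A$ as in (2). Finally, $D(hg)=g+hDg$ gives $Lf=D(hw)+Hg$.

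**Lemma A.1 (Energy identity).** *Every field $y$ satisfies*

$$\langle y,D(hy)\rangle=\tfrac12\mathbb E[\kappa|y|^2]+\Delta(y),$$

*where $\Delta(y)\ge0$, and $\Delta(y)=0$ if $y$ vanishes at $t=1$.*

*Proof.* Fix $r$ and a teacher trajectory $x_t$, and put $y_t=y(x_t,t,r)$. Integration by parts gives

$$\int_r^1m\,\big(|y_t|^2+h\,y_t\cdot\dot y_t\big)dt=\frac12\int_r^1(m-h\partial_tm)|y_t|^2dt+\frac12(1-r)\,m(1,r)|y_1|^2 .$$

Integrate over $r$ and average over the trajectory. ∎

**Proof of Theorem 1.** Apply Lemma A.1 to $w$ and complete the square:

$$a(f,f)=\|g\|^2-\frac\lambda2\mathbb E\frac{|Hg|^2}\kappa+\frac\lambda2\mathbb E\Big[\kappa\Big|w+\frac{Hg}\kappa\Big|^2\Big]+\lambda\Delta(w).\tag{6}$$

Suppose $\lambda\Omega^2<2$ and $g\in\mathcal V$. Fields are continuous and the query law has full support, so (6) is positive unless $g=0$ and $w=0$. Thus $A$ has positive definite symmetric part. So does $\Pi^{1/2}A\Pi^{1/2}$, which is similar to $\Pi A$. This proves part 1.

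Suppose $\lambda\Omega^2>2$. Choose an orthonormal basis $(g_i)$ of $\mathcal V$ in which $g_1$ attains $\Omega$. Smooth functions with compact support in $\mathbb R^d\times\{0\le r<t<1\}$ are dense in the $\kappa$-weighted $L^2$ space. Choose one, $w$, close enough to $-Hg_1/\kappa$ that (6) is negative at $f_1=g_1+w$. This is possible because $w$ has zero diagonal and $\Delta(w)=0$.

Set $f_i=g_i$ for $i\ge2$, and $u^\theta=u^T+\sum_i\theta_if_i$. Then $A_{ij}=\delta_{ij}$ for $i\ge2$, so $\det A=A_{11}<0$. The real matrix $\Pi A$ also has negative determinant, and hence a negative eigenvalue. ∎

## Appendix B. Finitely Many Frequencies

**Lemma B.1 (Third-moment test).** *Let $B,B_0$ be square matrices with norms at most $R$, where $R\ge1$. Assume that $\operatorname{tr}B_0=\operatorname{tr}B_0^3=0$ and that $Q_0=\frac14I-B_0^2$ is skew-Hermitian. If every eigenvalue of $B$ has real part at least $-\frac12$, then*

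$$\|Q_0\|_2^2\le25R^3\|B-B_0\|_1.$$

*Proof.* Put $\delta=\|B-B_0\|_1$ and $Q=\frac14I-B^2$, so that $\|Q-Q_0\|_1\le2R\delta$. Let $z_j=x_j+iy_j$ be the eigenvalues of $B$. The eigenvalues $q_j=\frac14-z_j^2$ of $Q$ satisfy

$$\operatorname{Re}q_j=\tfrac14-x_j^2+y_j^2,\qquad\operatorname{Im}q_j=-2x_jy_j .$$

In a Schur basis, the numbers $\operatorname{Re}q_j$ form the diagonal of the Hermitian part of $Q$. That part equals the Hermitian part of $Q-Q_0$. Therefore $\sum_j|\operatorname{Re}q_j|\le2R\delta$.

The trace assumptions give $|\operatorname{tr}BQ|\le(\frac14+3R^2)\delta\le4R^2\delta$. Since $\operatorname{Re}(z_jq_j)=x_j\operatorname{Re}q_j+2x_jy_j^2$, it follows that

$$\sum_jx_jy_j^2\le3R^2\delta .$$

If $x_j<0$, then $|x_j|\le\frac12$ by hypothesis, and so $y_j^2\le\operatorname{Re}q_j$. Hence

$$\sum_j|x_j|y_j^2\le3R^2\delta+2R\delta\le5R^2\delta,\qquad\sum_j(\operatorname{Im}q_j)^2\le20R^3\delta .$$

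On the other hand,

$$\sum_j(\operatorname{Im}q_j)^2\ge-\operatorname{Re}\operatorname{tr}Q^2\ge\|Q_0\|_2^2-(\|Q\|+\|Q_0\|)\,2R\delta\ge\|Q_0\|_2^2-5R^3\delta .$$

Combining the last two displays proves the lemma. ∎

**Proof of Theorem 2.** Rescaling training time, assume $\alpha^2+\beta^2=1$. Put $F=\alpha\sum_j\theta_j\varphi_j$, $G=\beta\sum_j\theta_j'\varphi_j$ and $P=F+G$, regarded as elements of $L^2((0,1);\mathbb R^n)$. Then

$$g=\Phi P(t),\qquad w=\Phi\,(G(r)-G(t)).$$

*Step 1: stability.* The tangent fields are independent, because $F(t)+G(r)\equiv0$ forces $F=0$ on setting $r=0$. Whitening gives $\|g\|=\|P\|$, and

$$\|Hg\|\le\|P'\|+C\|P\|\le(\pi N+C)\|P\| .$$

So $\Omega\le CN$, and Theorem 1 gives the stable range.

*Step 2: the matrix $A$.* We have

$$Lf=h\Phi F'(t)+\Phi(G(r)-G(t))+h(D\Phi)(F(t)+G(r))+hU\Phi P(t).$$

Call a matrix *lower order* if it is a sum of boundedly many terms $\mathbb E[\varphi(s)\varphi(s')^\top\otimes Z(t,r)]$. Here $\varphi=(\varphi_j)_{j\le N}$, the arguments $s,s'$ lie in $\{t,r\}$, and $Z$ is a bounded $n\times n$ matrix function.

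Since $|\varphi|^2\le2N$, a lower-order matrix has trace norm at most $CN$. Its operator norm is at most $C\sqrt N$ by Cauchy–Schwarz. Indeed, $F(0)=0$ and the density of $r$ on $(0,1)$ is square integrable, so

$$\mathbb E|F(r)|^2\le C\|F\|_\infty\|F\|\le C\sqrt N\|F\|^2 .$$

After averaging over $x$, the last three terms of $Lf$ contribute lower-order matrices to $\langle\tilde w,Lf\rangle$. The first term contributes $\mathbb E[h(\tilde G(r)-\tilde G(t))\cdot F'(t)]$. We integrate both of its parts by parts in $t$. Using $\tilde G(0)=F(1)=0$ and $\partial_t(hm)=(2-\kappa)m$, we get

$$\mathbb E[h\,\tilde G(r)\cdot F'(t)]=-\mathbb E\big[\mathbf 1_{r>0}(2-\kappa)\,\tilde G(r)\cdot F(t)\big],$$

$$\mathbb E[h\,\tilde G(t)\cdot F'(t)]=\langle\tilde G,SF\rangle-\frac12\int_0^1\rho_1'\,\tilde G\cdot F,$$

where $S$ is the skew-symmetric matrix defined by

$$\langle\tilde G,SF\rangle=\frac12\int_0^1\rho_1\,(\tilde G\cdot F'-\tilde G'\cdot F).$$

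Substituting $G=P-F$ yields $\langle\tilde w,Lf\rangle=\langle\tilde G,(R_1-S)F+R_2P\rangle$, with $R_1,R_2$ lower order. In the coordinates $(F,P)$, the matrix $A$ becomes

$$\begin{pmatrix}0&\alpha^2I\\ \beta^2\lambda(R_1-S)&I+\beta^2\lambda R_2\end{pmatrix}.$$

*Step 3: the size of $S$.* Since $\rho_1\le1$, we have $\|S\|\le\pi N$. In each of the $n$ channels, the product-to-sum formulas give

$$S_{j,j+1}=\frac\pi2\int_0^1\rho_1(t)\big[\sin((2j+1)\pi t)-(2j+1)\sin(\pi t)\big]dt .$$

Thus $|S_{j,j+1}|\ge cj-C$, and $\|S\|_2^2\ge cN^3$ for large $N$.

*Step 4: instability.* Let $\ell=\max(1,\sqrt{\lambda N})$. Let $B$ be the conjugate of $A-\frac12I$ by $\operatorname{diag}(\ell I,I)$, and put

$$B_0=\begin{pmatrix}-\frac12I&\ell\alpha^2I\\-\beta^2\lambda S/\ell&\frac12I\end{pmatrix}.$$

Direct multiplication gives $\frac14I-B_0^2=\alpha^2\beta^2\lambda\operatorname{diag}(S,S)$, which is skew-symmetric. It also gives $\operatorname{tr}B_0=\operatorname{tr}B_0^3=0$. By Steps 2 and 3, $\|B-B_0\|_1\le C\lambda N$, and both matrices have norm at most $R=C(1+\sqrt{\lambda N}+\lambda\sqrt N)$.

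If $A$ has no eigenvalue with negative real part, Lemma B.1 gives $\lambda^2N^3\le CR^3\lambda N$. This implies

$$1\le C\Big(\frac1{\lambda N^2}+\sqrt{\frac\lambda N}+\frac{\lambda^2}{\sqrt N}\Big).$$

The inequality fails for $C'N^{-2}\le\lambda\le c'N^{1/4}$ when $C'$ and $N$ are large and $c'$ is small. ∎

## Appendix C. Wide Networks

We use the following standard facts [12, Ch. 3]. If $B$ is trace class with eigenvalues $z_j$, then

$$\sum_j|z_j|\le\|B\|_1,\qquad\operatorname{tr}B=\sum_jz_j,\qquad\det(I-\zeta B)=\prod_j(1-\zeta z_j).$$

The determinant is multiplicative, and $|\det(I+B)|\le e^{\|B\|_1}$.

**Lemma C.1 (Fourth-moment test).** *Let $B_0,E$ be trace class, with $\operatorname{tr}B_0=0$ and $\|B_0\|\le R$. If $B=B_0+E$ has no eigenvalue with negative real part, then*

$$-\operatorname{Re}\operatorname{tr}B_0^4\le320R^3\|E\|_1 .$$

*Proof.* By scaling, take $R=\frac12$. The function

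$$\chi(\zeta)=\frac{\det(I-\zeta B)}{\det(I-\zeta B_0)}=\det\big(I-\zeta(I-\zeta B_0)^{-1}E\big)$$

is analytic for $|\zeta|<2$ and has $\chi(0)=1$. On the unit circle, $\log|\chi|\le2\|E\|_1$. By Jensen's formula, the mean of $\log|\chi|$ over that circle is nonnegative. The mean of its absolute value is therefore at most $4\|E\|_1$.

Put $\tilde z=z$ if $|z|\le1$, and $\tilde z=z/|z|^2$ otherwise. Expanding the logarithm shows that the mean over $\phi$ of $\log|1-e^{i\phi}z|\cos4\phi$ is $-\frac18\operatorname{Re}\tilde z^4$. Summing over the eigenvalues of $B$ and of $B_0$ gives

$$\Big|\sum_j\operatorname{Re}\tilde z_j^4-\operatorname{Re}\operatorname{tr}B_0^4\Big|\le32\|E\|_1 .$$

Write $\tilde z_j=x+iy$, so that $0\le x\le\operatorname{Re}z_j$ and $|\tilde z_j|\le1$. Then

$$\operatorname{Re}\tilde z_j^4=|\tilde z_j|^4-8x^2y^2\ge-8\operatorname{Re}z_j .$$

Since $\sum_j\operatorname{Re}z_j=\operatorname{Re}\operatorname{tr}E\le\|E\|_1$, we obtain $-\operatorname{Re}\operatorname{tr}B_0^4\le40\|E\|_1$. This is the claim for $R=\frac12$. ∎

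**Proof of Theorem 3.** Let $\mu$ be the query measure restricted to $r>0$. Constants may depend on $\bar\lambda$.

*Step 1: reduction to integral operators.* Define $Vf=g$, with values in $L^2(dt\,p_t)$. Define $Wf=w$ and $L_1f=h\partial_tf$, with values in $L^2(\mu)$. By the reproducing property these operators are Hilbert–Schmidt. Moreover $\|V\|_2$, $\|W\|_2$ and $\|L-L_1\|_2$ are at most $C$, because they involve no time derivative and $\mathbb E|v^T|^2<\infty$.

We have $A=V^*V+\lambda W^*L$. Exchanging the two factors of a product preserves nonzero eigenvalues, so $A$ has those of

$$\begin{pmatrix}VV^*&\lambda VW^*\\LV^*&\lambda LW^*\end{pmatrix}.$$

Put $X=VW^*$, $Y=L_1V^*$ and $Z=L_1W^*$. Conjugating by $\operatorname{diag}(I,\sqrt{\lambda/\omega}\,I)$ gives $B_0+E$, where

$$B_0=\begin{pmatrix}0&\sqrt{\lambda\omega}\,X\\\sqrt{\lambda/\omega}\,Y&\lambda Z\end{pmatrix},\qquad\|E\|_1\le C .$$

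*Step 2: kernel bounds.* Write (4) as $k(\sigma_1,\sigma_2)$, evaluated at $\sigma_1=\omega(t-t')$ and $\sigma_2=\omega(r-r')$, with $x,x'$ suppressed. Split $k=k^s+k^n$, where $k^s(\sigma_1)=k(\sigma_1,\infty)$. The summability assumption gives

$$|k^n|\le C\gamma(\sigma_2),\qquad|\partial_1k|\le C|\gamma'(\sigma_1)|,\qquad|\partial_1k^n|\le C|\gamma'(\sigma_1)|\gamma(\sigma_2).$$

The operators $X,Y,Z$ act on each output coordinate with the kernels

$$\begin{aligned}
X&=k^n(\omega(t-t'),\omega(t-r'))-k^n(\omega(t-t'),\omega(t-t')),\\
Y&=h\omega\,\partial_1k(\omega(t-t'),\omega(r-t')),\\
Z&=h\omega\big[\partial_1k^n(\omega(t-t'),\omega(r-r'))-\partial_1k^n(\omega(t-t'),\omega(r-t'))\big].
\end{aligned}$$

Let $e(s)=e^{-\omega|s|}$. For the two terms of $Z$, use $h\le\min(t,t')+|t-t'|$ and $h\le|t-t'|+|r-t'|$ respectively. This gives

$$|X|\le C\,[e(t-r')+e(t-t')],\qquad|Y|\le C\omega\,e(t-t'),$$

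$$|Z|\le C\omega\min(t,t')\,e(t-t')\,e(r-r')+C\,e(t-t')^{1/2}.$$

Recall that $m\le C/t$ and that $r$ has density at most $C\log(1/r)$. The row and column integrals of these bounds are therefore as follows:

- for $X$, at most $C(\log\omega)/\omega$ and $C/\omega$;
- for $Y$, both at most $C$;
- for $Z$, both at most $C/\omega$.

Schur's test bounds the operator norms. A squared Hilbert–Schmidt norm is at most $d$ times the supremum of the kernel times the column bound. Hence

$$\|X\|\le C\frac{\sqrt{\log\omega}}\omega,\quad\|Y\|\le C,\quad\|Z\|\le\frac C\omega,\qquad\|X\|_2^2\le\frac C\omega,\quad\|Y\|_2^2\le C\omega,\quad\|Z\|_2^2\le C.$$

Both $B_0$ and its off-diagonal part thus have norm at most $R=C\sqrt{\lambda(\log\omega)/\omega}$ and squared Hilbert–Schmidt norm at most $C\lambda$. Telescoping their fourth powers gives

$$\big|\operatorname{tr}B_0^4-2\lambda^2\operatorname{tr}[(XY)^2]\big|\le C\lambda^2R/\omega.\tag{7}$$

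Also, $\operatorname{tr}Z=\operatorname{tr}(W^*L_1)$ is $d$ times the integral of the kernel of $Z$ at coinciding arguments. That value is zero because $\gamma'(0)=0$. So $\operatorname{tr}B_0=0$.

*Step 3: the leading trace.* We show that $\omega\operatorname{tr}[(XY)^2]$ has a strictly negative limit. Put $k^d(s)=k^n(s,s)$. Consider the kernel of $XY$ between $(x,t)$ and $(x'',t'')$, where $t''=t-s/\omega$. Substituting $t'=t''+s'/\omega$ writes it as

$$\int ds'\!\int p_{t'}(dx')\!\int_0^{t'}\!dr'\,(t'-r')\,m(t',r')\,\big[k^n(s-s',\omega(t-r'))-k^d(s-s')\big]\,\partial_1k(s',\omega(r'-t'')).$$

Here $s'$ ranges over the values with $0<t'<1$. The bracket has spatial arguments $(x,x')$, and the last factor has $(x',x'')$.

Since $(t'-r')m\le C$, the $k^n$ term is $O(1/\omega)$ uniformly. The $k^d$ term is bounded by $Ce^{-|s|/2}$. For fixed $s$ and $t\in(0,1)$, it converges to the kernel of $-\rho(t)\,\mathcal C_t(s)$, where

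$$\rho(t)=\int_0^th\,m\,dr>0,\qquad\mathcal C_t(s)=\int_{\mathbb R}k^d(s-s')\,(k^s)'(s')\,ds'.$$

In this formula the kernels are composed as operators on $L^2(p_t)$.

The trace of $(XY)^2$ is $d$ times the integral of the kernel of $XY$ against the same kernel with its arguments exchanged. Change variables from $t''$ to $s$, which has $|s|\le\omega$. The $k^n$ terms then contribute $O(1/\omega)$ to $\omega\operatorname{tr}[(XY)^2]$. Writing each state as a teacher image of Gaussian noise, dominated convergence gives

$$\omega\operatorname{tr}[(XY)^2]\to d\int_0^1\rho(t)^2\int_{\mathbb R}\operatorname{tr}[\mathcal C_t(s)\mathcal C_t(-s)]\,ds\,dt .$$

The Fourier transform of $\mathcal C_t$ is $i\xi P_\xi Q_\xi$, where

$$P_\xi=\sum_{j\ge1}(1-\alpha^{2j})\,\widehat{\gamma^j}(\xi)\,k_j,\qquad Q_\xi=\sum_{j\ge1}\alpha^{2j}\,\widehat{\gamma^j}(\xi)\,k_j .$$

By Plancherel's theorem, the inner integral equals

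$$-\frac1{2\pi}\int_{\mathbb R}\xi^2\operatorname{tr}[(P_\xi Q_\xi)^2]\,d\xi .$$

Every $\widehat{\gamma^j}$ is positive, so $P_\xi$ and $Q_\xi$ dominate positive multiples of a common nonzero $k_j$. That kernel defines a nonzero operator because $p_t$ has full support. Therefore $\operatorname{tr}P_\xi Q_\xi>0$, and the positive semidefinite operator $Q_\xi^{1/2}P_\xi Q_\xi^{1/2}$ is nonzero. The trace of its square is $\operatorname{tr}[(P_\xi Q_\xi)^2]$, which is thus positive. The limit is strictly negative, as claimed.

*Step 4: conclusion.* As $\omega\to\infty$, $R\to0$ uniformly over $\lambda\le\bar\lambda$. By (7) and Step 3, $-\operatorname{tr}B_0^4\ge c\lambda^2/\omega$ for all large $\omega$. If $A$ has no eigenvalue with negative real part, Lemma C.1 gives

$$\lambda^2/\omega\le C\big(\lambda(\log\omega)/\omega\big)^{3/2},\qquad\text{that is,}\qquad\lambda\le C'(\log\omega)^3/\omega .$$

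Taking the constant in the theorem larger than $C'$ completes the proof. ∎

## Appendix D. Misspecified Students and the Detached Update

**Proof of Theorem 4(1).** Take $d=1$, $v^T=0$, and

$$g(t)=1-\cos\omega t,\qquad f=g-\tfrac h2g',\qquad u^\theta=\theta f-\varepsilon .$$

Then $\mathbb Eg=1$ and $\|g\|^2=\frac32$, so $\Omega^2\le\|g'\|^2/\|g\|^2\le\omega^2$. At $\theta=0$, the velocity error is $-\varepsilon$ and the consistency residual is zero. The problem thus has residual at most $\varepsilon$.

Here $w=-\frac h2g'$ and $Lf=-\frac{h^2}2g''$. Since $g'(0)=g'(1)=0$,

$$\langle w,Lf\rangle=\frac14\int_0^1\rho_3\,g'g''=-\frac18\int_0^1\rho_3'\,(g')^2=:-\nu ,$$

and $\nu>0$ by (5). The training flow is exactly

$$\frac{d\theta}{d\tau}=\varepsilon-\frac32\theta+\lambda(\tau)\,\nu\,\theta .$$

If $\theta(0)\ge0$, then $\theta$ stays nonnegative and the penalty can only increase it. For $\tau\ge1$ we obtain

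$$\theta(\tau)\ge\tfrac23\varepsilon(1-e^{-3\tau/2})\ge\varepsilon/2 .$$

By (5), $\|h^2g'\|^2\ge\frac{\omega^2}{10}\int_0^1t^4\sin^2(\omega t)\,dt\ge c\omega^2$. Using $|g|\le2$ and $\varepsilon\le2\theta$,

$$\mathrm{err}(\theta)=\|h(\theta f-\varepsilon)\|\ge\theta\big(\tfrac12\|h^2g'\|-4\big)\ge c\,\omega\varepsilon$$

for large $\omega$. ∎

**Proof of Theorem 4(2) and Proposition 5.** We treat both updates together. For the original update, put $y=w$ and $\Lambda=\omega$, and use $Lf=D(hy)+Hg$. For the detached update, put $y=f$ and $\Lambda=1+M$, and use $Lf=D(hy)-(I-hU)g$. Write $\|y\|_\kappa^2=\mathbb E[\kappa|y|^2]\ge\|y\|^2$.

In both cases, Lemma A.1 and Cauchy–Schwarz give, for $f$ in the tangent space,

$$a(f,f)\ge\|g\|^2+\tfrac\lambda2\|y\|_\kappa^2-\lambda\Lambda\|y\|_\kappa\|g\|.\tag{8}$$

The right side is positive definite in $(\|g\|,\|y\|_\kappa)$ when $0<\lambda\Lambda^2<2$. Lemma A.1 was proved separately for each $r$, so this positivity survives the omission of $r=0$. This proves the stability claims of Proposition 5.

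Now take a state-free problem and $\lambda=1/(2\Lambda^2)$. By (8), the affine flow converges to a unique equilibrium. Translate $\theta$ so that $\|g_b\|^2+\|Lb\|^2\le\varepsilon^2$, where $g_b$ is the diagonal of $b$. Write the equilibrium as $u^T+b+f$, so that $a(f,b+f)=0$.

Put $\sigma^2=\|g\|^2+\lambda\|y\|^2$. Since

$$\lambda\Lambda\|y\|_\kappa\|g\|\le\tfrac\lambda4\|y\|_\kappa^2+\tfrac12\|g\|^2,$$

inequality (8) and $\lambda\le1$ give

$$\tfrac14\sigma^2\le a(f,f)=-a(f,b)\le\|g\|\|g_b\|+\lambda\|y\|\|Lb\|\le\sigma\varepsilon .$$

Thus $\sigma\le4\varepsilon$, and

$$\|f\|\le\|g\|+\|y\|\le\sigma\sqrt{1+1/\lambda}\le7\Lambda\varepsilon .$$

Finally, Lemma A.1 applied to $b$ gives

$$\tfrac12\|b\|^2\le\langle b,\,Lb+(I-hU)g_b\rangle\le\sqrt2(1+M)\,\varepsilon\|b\|,$$

so $\|b\|\le3(1+M)\varepsilon$. Therefore $\mathrm{err}\le\|b+f\|\le(7\Lambda+3+3M)\varepsilon$. Substituting the two values of $\Lambda$ gives both bounds. ∎
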